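\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\defeq}{\coloneqq}
\newcommand{\SMax}{\textsc{SMax}}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Localized Complexity Bound\\
for the Sampled-Max Subgradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Gladin, Popova, and
Babinskii that the Sampled-Max Subgradient Method minimizes a maximum of $N$
convex functions with $O(\varepsilon^{-2})$ subgradient queries and
$\widetilde O((N/k)\varepsilon^{-2})$ value queries, provided $k$ components
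are nearly active at near-optimal points. The hypotheses, parameters, and
constants are unchanged. The proof compares the sampled maximum with the
first top-$k$ component in a random ordering. That component is uniformly
distributed among the top $k$, so the distribution of the best sampled rank
and Chebyshev's sum inequality are no longer needed. Localization follows from
connectedness, and the descent estimate uses no subdifferential calculus.
A brief additional argument reduces the dependence on the failure probability
$\delta$ from $\delta^{-2}$ to $\log(2/\delta)$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We consider the minimization of $F(x)=\max_{1\le i\le N}f_i(x)$ over a compact
convex set, with convex components $f_i$ and large $N$. An ordinary subgradient
step requires a scan of all $N$ values. The Sampled-Max Subgradient Method
(\SMax--SGM) scans only $m$ random components and steps along a negative
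subgradient of the largest of them.

The main result of \citet[Theorem~2]{GPB2026} says when this is enough.
Suppose that, at every $\varepsilon$-optimal point, the $k$ largest values
average to within $\varepsilon/4$ of the maximum. Then
$m=\widetilde O(N/k)$ samples per step and $O(\varepsilon^{-2})$ steps give an
$\varepsilon$-optimal point. The original proof passes through a
surrogate-subgradient lemma, an order-statistic estimate, a barrier lemma,
a transfer theorem, and a convergence lemma.

That proof follows the \emph{best} sampled component, whose rank has a
nonuniform law that must be computed and compared with the uniform one.
We follow the \emph{first} top-$k$ component to be drawn. Its expected value
is exactly the top-$k$ average. The waiting time for it is at most $N-k+1$ and
has a geometric tail, which accounts for both branches in the formula for $m$.

Our contributions are:
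\begin{itemize}
\item We prove the theorem at full strength in under a page, with no auxiliary
lemmas. Beyond the definitions, the proof uses nonexpansiveness of projection,
the intermediate value theorem, and the inequalities of Jensen and Markov.
\item We show that two inequalities from this proof also give logarithmic
dependence on the failure probability, under the same assumptions.
\end{itemize}

\paragraph{Notation.}
Throughout, $[N]=\{1,\ldots,N\}$, the norm $\|\cdot\|_2$ is Euclidean,
$\Pi_{\X}$ is the nearest-point map onto $\X$, and $\mathbf 1\{A\}$ is the
indicator of an event $A$.

\paragraph{Organization.}
Earlier arguments are discussed in Section~\ref{sec:related}.
The theorem is stated in Section~\ref{sec:method} and its high-confidence
version in Section~\ref{sec:confidence}, followed by closing comments in
Section~\ref{sec:conclusion}. Appendix~\ref{app:main} contains the entire proof
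of the main theorem. Appendix~\ref{app:confidence} is needed only for the
high-confidence version.

\section{Related Work}
\label{sec:related}

The closest work is \citet{GPB2026}, which contains the only earlier proof
known to us. The theorem is due to those authors, as is the plan of controlling
a convex surrogate only on a sublevel set of $F$. We keep this plan, and our
connectedness step is a qualitative form of their sublevel barrier.
The update and the surrogate are special cases of those in Ordered SGD
\citep{KawaguchiLu2020}. Analyzing a minibatch method through the bias of its
expected minibatch objective also appears in distributionally robust
optimization \citep{LevyEtAl2020}.

The symmetry behind our sampling step comes from submodular maximization.
In the analysis of Stochastic-Greedy, \citet[Lemma~2]{MirzasoleimanEtAl2015}
use the fact that a sample of size about $N/k$, up to a logarithm, is likely to
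meet a fixed $k$-set, and that its best element is then at least as good as a
uniform element of that set. We apply this idea to the top-$k$ components and
write it as a pathwise inequality. The descent step is the standard
squared-distance recursion \citep{NemirovskiEtAl2009}, applied to the sampled
losses as in online gradient descent \citep{Zinkevich2003}.

For heavy-tailed gradients, logarithmic confidence dependence is commonly
obtained by clipping or normalization; see \citet{FatkhullinEtAl2025} and the
references there. Their polynomial-in-$1/\delta$ lower bound for unclipped
convex SGD uses an unbounded domain and infinite variance, so it does not apply
here. Section~\ref{sec:confidence} relies on the classical principle behind
the lemma of \citet{Khasminskii1959}: a nonnegative additive functional with
bounded potential has exponential moments.

Table~\ref{tab:comparison} lists what each proof of the main theorem uses.
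None of the results cited in this section is assumed below.

\begin{table}[!htb]
\caption{Ingredients of the two proofs. Both also use the squared-distance
recursion and the inequalities of Jensen and Markov.}
\label{tab:comparison}
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.15\linewidth}
                >{\raggedright\arraybackslash}p{0.45\linewidth}
                >{\raggedright\arraybackslash}p{0.30\linewidth}}
\toprule
Task & \citet{GPB2026}, Appendices A--D & This paper \\
\midrule
Surrogate error
& Exact law of the best sampled rank, monotonicity of its conditional
  weights, and Chebyshev's sum inequality
& The first top-$k$ index drawn is uniform \\
Localization
& Quantitative barrier estimate along a segment, followed by a transfer theorem
& A continuous function maps a convex set to an interval \\
Descent direction
& Subdifferential rules for maxima and averages, giving a subgradient of the
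  surrogate
& The subgradient inequality for the selected component \\
\bottomrule
\end{tabular}
\end{table}

\section{\SMax--SGM and Its Localized Guarantee}
\label{sec:method}

The setting is that of \citet{GPB2026}. Let $\X\subseteq\mathbb R^d$ be a
nonempty compact convex set of diameter $D$, let
$f_1,\ldots,f_N:\mathbb R^d\to\mathbb R$ be convex, and put
\[
  F(x)\defeq\max_{i\in[N]}f_i(x),\qquad F^\star\defeq\min_{x\in\X}F(x).
\]
Component values are available exactly. If $\mathcal H$ is the information
preceding a subgradient call and the query $(x,i)$ is $\mathcal H$-measurable,
the response obeys
\begin{equation}
  \E[g_i(x;\zeta)\mid\mathcal H]\in\partial f_i(x),\qquad
  \E[\|g_i(x;\zeta)\|_2^2\mid\mathcal H]\le G^2\qquad\text{a.s.}
  \label{eq:oracle}
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1: \SMax--SGM}\\
\textbf{Input:} $x_1\in\X$, $m\in[N]$, $T\in\mathbb N$, and a stepsize $\eta>0$.\\
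For $t=1,\ldots,T$:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item Sample $S_t$ uniformly from the $m$-element subsets of $[N]$,
independently of the history $\mathcal H_t$.
\item Let $I_t$ maximize $f_i(x_t)$ over $i\in S_t$, with ties broken by a
fixed rule.
\item Obtain $g_t=g_{I_t}(x_t;\zeta_t)$ and move to
$x_{t+1}=\Pi_{\X}(x_t-\eta g_t)$.
\end{enumerate}
\textbf{Output:} $\bar x_T=T^{-1}\sum_{t=1}^Tx_t$.
\end{minipage}}
\end{center}

For a uniform $m$-element subset $S$, the sampled maximum and the surrogate are
\[
  F_S(x)\defeq\max_{i\in S}f_i(x),\qquad
  \widetilde F_m(x)\defeq\E_S[F_S(x)]\le F(x).
\]
Both $F$ and $\widetilde F_m$ are finite and convex on $\mathbb R^d$.
They are therefore continuous and attain their minima on $\X$.

\subsection{Near-Active Components and Query Complexity}

Let $\operatorname{AT}_k(x)$ be the mean of the $k$ largest numbers among
$f_1(x),\ldots,f_N(x)$. For $\varepsilon>0$, set
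$\X_\varepsilon\defeq\{x\in\X:F(x)\le F^\star+\varepsilon\}$ and
\[
  \operatorname{gap}_k(\X_\varepsilon)
  \defeq\sup_{x\in\X_\varepsilon}\bigl[F(x)-\operatorname{AT}_k(x)\bigr],
  \qquad
  W\defeq\sup_{x\in\X_\varepsilon}\Bigl[F(x)-\min_{i\in[N]}f_i(x)\Bigr].
\]

\begin{theorem}[Gladin, Popova, and Babinskii]
\label{thm:main}
Let $\varepsilon>0$, $\delta\in(0,1)$, and $DG>0$. Let $k\in[N]$ be such that
$\operatorname{gap}_k(\X_\varepsilon)\le\varepsilon/4$. Run Algorithm~1 with
\begin{gather}
  m=\min\left\{N-k+1,\;\max\left\{1,
    \left\lceil\frac Nk\log\Bigl(1+\frac{4W}{\varepsilon}\Bigr)\right\rceil
    \right\}\right\},
  \label{eq:m}\\
  T=\left\lceil\frac{4D^2G^2}{\delta^2\varepsilon^2}\right\rceil,
  \qquad \eta=\frac{D}{G\sqrt T}.
  \label{eq:T}
\end{gather}
Then $\Prob\bigl(F(\bar x_T)-F^\star\le\varepsilon\bigr)\ge1-\delta$.
For fixed $\delta$, the subgradient and value query counts are
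\begin{equation}
\begin{aligned}
  \mathsf Q_{\rm grad}&=O(1+D^2G^2/\varepsilon^2),\\
  \mathsf Q_{\rm val}&=O\left(\Bigl[1+\frac{D^2G^2}{\varepsilon^2}\Bigr]
    \min\left\{N-k+1,\;1+\frac Nk\log\Bigl(1+\frac W\varepsilon\Bigr)\right\}
    \right).
\end{aligned}
\label{eq:queries}
\end{equation}
\end{theorem}

Appendix~\ref{app:main} gives the proof. Comparison with the first top-$k$
index drawn shows that $\widetilde F_m\ge F-\varepsilon/2$ on
$\X_\varepsilon$. The convex set where
$\widetilde F_m<F^\star+\varepsilon/2$ therefore avoids the level
$F=F^\star+\varepsilon$. Since it contains a minimizer of $F$, it lies entirely
below that level. The distance recursion places $\bar x_T$ in this set with
probability at least $1-\delta$.

\section{Logarithmic Confidence Dependence}
\label{sec:confidence}

The factor $\delta^{-2}$ in~\eqref{eq:T} comes from using only a first moment
of the surrogate suboptimality. Because $\X$ is bounded, the same recursion
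controls an exponential moment.

\begin{theorem}
\label{thm:confidence}
Keep the assumptions of Theorem~\ref{thm:main} and the subset
size~\eqref{eq:m}. For every $T\in\mathbb N$ and $\eta>0$,
\begin{equation}
  \Prob\bigl(F(\bar x_T)-F^\star\ge\varepsilon\bigr)
  \le2\exp\left(-\frac{\eta T}{D^2}\Bigl(\frac\varepsilon2-\eta G^2\Bigr)\right).
  \label{eq:tail}
\end{equation}
In particular, this probability is at most $\delta$ for
\[
  \eta=\frac{\varepsilon}{4G^2},\qquad
  T=\left\lceil\frac{16D^2G^2}{\varepsilon^2}\log\frac2\delta\right\rceil.
\]
\end{theorem}

Appendix~\ref{app:confidence} gives the proof. The oracle still needs only the
second-moment bound~\eqref{eq:oracle}, and no clipping is used. With the
original parameters~\eqref{eq:T}, the right side of~\eqref{eq:tail} is at most
$2e^{1-1/\delta}$.

\section{Conclusion}
\label{sec:conclusion}

The localized guarantee for \SMax--SGM follows from the symmetry of a random
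ordering, the connectedness of a convex set, and the squared-distance
recursion. This argument preserves every constant and extends to logarithmic
confidence dependence. It concerns the upper bound only: the $\Omega(N/k)$
value-query lower bound of \citet{GPB2026} is a separate result that we have
not revisited.

\begin{thebibliography}{8}
\setlength{\itemsep}{0pt}

\bibitem[Fatkhullin et~al.(2025)]{FatkhullinEtAl2025}
I.~Fatkhullin, F.~H\"ubler, and G.~Lan.
Can SGD handle heavy-tailed noise? arXiv:2508.04860, 2025.

\bibitem[Gladin et~al.(2026)]{GPB2026}
E.~Gladin, A.~Popova, and G.~Babinskii.
Sampled-max subgradient method for convex finite-max optimization.
arXiv:2609.32872, 2026.

\bibitem[Kawaguchi and Lu(2020)]{KawaguchiLu2020}
K.~Kawaguchi and H.~Lu.
Ordered SGD: A new stochastic optimization framework for empirical risk
minimization. In \emph{AISTATS}, PMLR 108, pages 669--679, 2020.

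\bibitem[Khas'minskii(1959)]{Khasminskii1959}
R.~Z. Khas'minskii.
On positive solutions of the equation $\mathfrak Au+Vu=0$.
\emph{Theory of Probability and Its Applications}, 4(3):309--318, 1959.

\bibitem[Levy et~al.(2020)]{LevyEtAl2020}
D.~Levy, Y.~Carmon, J.~C. Duchi, and A.~Sidford.
Large-scale methods for distributionally robust optimization.
In \emph{NeurIPS}, 2020. arXiv:2010.05893.

\bibitem[Mirzasoleiman et~al.(2015)]{MirzasoleimanEtAl2015}
B.~Mirzasoleiman, A.~Badanidiyuru, A.~Karbasi, J.~Vondr\'ak, and A.~Krause.
Lazier than lazy greedy. In \emph{AAAI}, 2015. arXiv:1409.7938.

\bibitem[Nemirovski et~al.(2009)]{NemirovskiEtAl2009}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming.
\emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.

\bibitem[Zinkevich(2003)]{Zinkevich2003}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
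In \emph{ICML}, pages 928--936, 2003.
\end{thebibliography}

\clearpage
\appendix

\section{Sampling, Localization, and Descent}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u$ minimize $\widetilde F_m$ on $\X$, and put
$h\defeq\widetilde F_m-\widetilde F_m(u)$, so that $h\ge0$ on $\X$.

\medskip\noindent\emph{Sampling.}
Fix $x\in\X_\varepsilon$, and let $K$ be a set of $k$ indices with the largest
values $f_i(x)$. Draw all $N$ indices in uniformly random order, and let $S$
consist of the first $m$. Let $J$ be the first index drawn from $K$, and let
$\tau$ be its position. If $\tau\le m$, then $J\in S$. In any case, two
component values at $x$ differ by at most $W$. Hence
\begin{equation}
  F_S(x)\ge f_J(x)-W\,\mathbf 1\{\tau>m\}.
  \label{eq:first-hit}
\end{equation}
By symmetry $J$ is uniform on $K$, so $\E[f_J(x)]=\operatorname{AT}_k(x)$.
If $m=N-k+1$, then $\tau\le m$ always. Otherwise, since each draw hits $K$ with
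probability at least $k/N$ given that the earlier draws missed it,
\eqref{eq:m} gives
$\Prob(\tau>m)\le e^{-mk/N}\le\varepsilon/(\varepsilon+4W)$.
Taking expectations in~\eqref{eq:first-hit} thus yields
\begin{equation}
  \widetilde F_m(x)\ge\operatorname{AT}_k(x)-\varepsilon/4
  \ge F(x)-\varepsilon/2\qquad(x\in\X_\varepsilon).
  \label{eq:approx}
\end{equation}

\medskip\noindent\emph{Localization.}
The set $C\defeq\{x\in\X:\widetilde F_m(x)<F^\star+\varepsilon/2\}$ is convex
and $F$ is continuous, so $F(C)$ is an interval. This interval contains
$F^\star$ because $\widetilde F_m\le F$, and it omits $F^\star+\varepsilon$
by~\eqref{eq:approx}. Hence $F<F^\star+\varepsilon$ on $C$. As
$\widetilde F_m(u)\le F^\star$, every $x\in\X$ satisfies
\begin{equation}
  h(x)<\varepsilon/2\quad\Longrightarrow\quad x\in C
  \quad\Longrightarrow\quad F(x)<F^\star+\varepsilon.
  \label{eq:local}
\end{equation}

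\medskip\noindent\emph{Descent.}
Let $V_t\defeq\|x_t-u\|_2^2\in[0,D^2]$. Projection is nonexpansive, so
\[
  V_{t+1}\le V_t-2\eta\langle g_t,x_t-u\rangle+\eta^2\|g_t\|_2^2.
\]
By~\eqref{eq:oracle} and the choice of $I_t\in S_t$,
\[
  \E[\langle g_t,x_t-u\rangle\mid\mathcal H_t,S_t]
  \ge f_{I_t}(x_t)-f_{I_t}(u)\ge F_{S_t}(x_t)-F_{S_t}(u).
\]
Averaging over $S_t$ gives
\begin{equation}
  \E[V_{t+1}\mid\mathcal H_t]\le V_t-2\eta h(x_t)+\eta^2G^2.
  \label{eq:drift}
\end{equation}
Take expectations and sum over $t$. Convexity of $h$ and~\eqref{eq:T} give
\[
  \E[h(\bar x_T)]\le\frac1T\sum_{t=1}^T\E[h(x_t)]
  \le\frac{D^2}{2\eta T}+\frac{\eta G^2}2
  =\frac{DG}{\sqrt T}\le\frac{\delta\varepsilon}2.
\]
By Markov's inequality, $h(\bar x_T)<\varepsilon/2$ with probability at least
$1-\delta$, and~\eqref{eq:local} gives the claimed accuracy.
The run uses $T$ subgradients and $mT$ values. These counts
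satisfy~\eqref{eq:queries} because $\log(1+4w)\le4\log(1+w)$ for $w\ge0$.
\end{proof}

\begin{remark}
The same steps give the more general estimates in the original proof.
At any $x\in\X$, inequality~\eqref{eq:first-hit} holds with the pointwise width
$F(x)-\min_if_i(x)$ in place of $W$, and its expectation is the approximation
bound of \citet[Proposition~1]{GPB2026}. If $F-\widetilde F_m\le b<\rho$ on
$\X_\rho$, localization with threshold $F^\star+\rho-b$, followed by Markov's
inequality, gives the probability bound in their Theorem~1.
Finally, the second moment enters~\eqref{eq:drift} only through
$\E[\|g_t\|_2^2\mid\mathcal H_t]$, so their selection-weighted scale $G_m$ can
replace $G$.
\end{remark}

\section{Exponential Moment Bound}
\label{app:confidence}

\begin{proof}[Proof of Theorem~\ref{thm:confidence}]
Neither~\eqref{eq:local} nor~\eqref{eq:drift} used the choice~\eqref{eq:T}.
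Put
\[
  U_t\defeq D^2+V_t\in[D^2,2D^2],\qquad
  a_t\defeq\frac{\eta h(x_t)-\eta^2G^2}{D^2}.
\]
Since $h(x_t)\ge0$, inequality~\eqref{eq:drift} and the two bounds on $U_t$ give
\[
  \E[U_{t+1}\mid\mathcal H_t]
  \le U_t\left(1-\frac{2\eta h(x_t)}{U_t}+\frac{\eta^2G^2}{U_t}\right)
  \le U_t(1-a_t)\le U_te^{-a_t}.
\]
Each $a_t$ is bounded and $\mathcal H_t$-measurable, so
$U_t\exp(\sum_{s<t}a_s)$ is a supermartingale. Using $U_1\le2D^2$ and
$U_{T+1}\ge D^2$, we obtain
\[
  \E\Bigl[\exp\Bigl(\sum_{t=1}^Ta_t\Bigr)\Bigr]\le2.
\]
If $F(\bar x_T)-F^\star\ge\varepsilon$, then convexity and~\eqref{eq:local}
give $T^{-1}\sum_th(x_t)\ge h(\bar x_T)\ge\varepsilon/2$, and therefore
\[
  \sum_{t=1}^Ta_t\ge\frac{\eta T}{D^2}\Bigl(\frac\varepsilon2-\eta G^2\Bigr).
\]
Markov's inequality for the exponential proves~\eqref{eq:tail}.
For $\eta=\varepsilon/(4G^2)$, the bound equals
$2\exp(-T\varepsilon^2/(16D^2G^2))$, which is at most $\delta$ for the
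stated~$T$.
\end{proof}

\end{document}
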